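# A Sharp $N^{1/6}$ Degree Threshold for Pivotal CLTs via Conditional Centering in Ferromagnetic Ising Models on Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deb (2025) proved that conditionally centered sums in smooth dependent random fields become standard Gaussian after a data-driven studentization, provided the variance estimate stays above a positive constant. We determine how far this proviso can be removed for the conditionally centered magnetization of the $\pm1$ ferromagnetic Ising model on a $d$-regular graph with $N$ vertices and bounded parameters.

If $d=o(N^{1/6})$, then on every such graph and at all such parameters, critical ones included, the variance estimate is at least of order $d^{-3}$ in probability and the studentized statistic is asymptotically standard Gaussian. The exponent $1/6$ is sharp. If $N^{1/6}\lesssim d\le N/2$, then almost all $d$-regular graphs have near-critical parameters at which no positive normalization, random or not, gives a standard Gaussian limit. On these graphs we identify the subsequential limits in a critical window. Each is a cubic polynomial in a variable with quartic log-density, plus an independent Gaussian noise that is nondegenerate when $d\asymp N^{1/6}$. The same threshold governs Wald inference for the external field by maximum pseudolikelihood when the temperature is known.

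**MSC2020:** Primary 82B20; secondary 60F05, 62F12.

**Keywords:** anti-concentration, conditional centering, critical window, expanders, pseudolikelihood.

## 1. Introduction

Pseudolikelihood [3] replaces the intractable likelihood of a Markov random field by a product of conditional laws. Its score is a sum of conditionally centered terms. On lattices, such sums can satisfy a studentized central limit theorem even in the presence of a phase transition [7, 11, 13]. Deb [8] extended this phenomenon to a large class of sparse and dense fields.

The theorem of [8] assumes, however, that the studentizing variance is bounded below by a constant. On graphs of growing degree this assumption fails near the critical point, where a method that needs no mixing would be most useful. On the complete graph the conclusion fails too. We ask how large the degree may be before the critical point destroys the Gaussian pivot.

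Let $G_N$ be a simple $d$-regular graph on $[N]$, where $d=d_N\ge1$, and let $A$ be its adjacency matrix divided by $d$. Consider
$$
\mathbb P(\sigma)\propto\exp\Big(\frac\beta2\sigma^\top A\sigma+B\sum_i\sigma_i\Big),\qquad\sigma\in\{-1,1\}^N.\tag{1.1}
$$
Put $m_i=(A\sigma)_i$ and $t_i=\tanh(\beta m_i+B)=\mathbb E[\sigma_i\mid\sigma_j,j\ne i]$. With unit weights, the statistic of [8] and the two parts of its variance estimate are
$$
T_N=\frac1{\sqrt N}\sum_i(\sigma_i-t_i),\quad U_N=\frac1N\sum_i(1-t_i^2),\quad V_N=\frac1N\sum_{i,j}(\sigma_i-t_i)(t_j^i-t_j).\tag{1.2}
$$
Here $t_j^i$ is given by the formula for $t_j$ with $\sigma_i=0$. Write $S_N=U_N+V_N$. Theorem 5.1 of [8] shows that $T_N/\sqrt{S_N}$ is asymptotically standard Gaussian if
$$
\mathbb P(S_N\ge\eta)\to1\quad\text{for some constant }\eta>0.\tag{1.3}
$$

Earlier work at criticality has mainly concerned the magnetization $\sum_i\sigma_i$. Its quartic limit law on the scale $N^{3/4}$ is due to Ellis and Newman [10] for the complete graph. Deb and Mukherjee [9] proved it for well-connected regular graphs with $d\gg\sqrt N\log N$, and Prodromidis and Sly [15] treat random regular graphs of fixed degree. For likelihood inference, see [6] on the complete graph and [14] on inhomogeneous random graphs at high temperature. The law of the magnetization does not determine that of $T_N$, which also depends on the individual local fields. To our knowledge, neither the lower bound nor the threshold below has been obtained before.

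### 1.1. Main contributions

Throughout, $\beta\ge0$ and $B$ stay bounded.

1. **A lower bound on all regular graphs.** For $d=o(N^{1/6})$, Theorem 2.1 shows that $|T_N|$ and $S_N$ are at least of order $d^{-3/2}$ and $d^{-3}$ in probability. No expansion or girth condition is needed. The pivotal CLT then holds without (1.3).

2. **Sharpness of the exponent $1/6$.** Theorem 2.2 gives the joint limit of $(T_N,S_N)$ in a critical window, on graphs whose nontrivial eigenvalues are $O(N^{-1/12})$. At suitable parameters the *sign* of $T_N$ is asymptotically biased (Corollary 2.1), so no other studentization can repair the CLT.

3. **Consequences for pseudolikelihood.** With $\beta$ known, the same threshold governs Wald inference for $B$. Below the threshold, on graphs whose nontrivial eigenvalues tend to zero, pseudolikelihood converges at a strictly slower rate than maximum likelihood at a suitable critical temperature (Corollary 3.1).

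### 1.2. Organization

Section 2 states the main results, and Section 3 applies them to pseudolikelihood. Section 4 explains the exponent and the plan of proof. Complete proofs are in the Appendix.

## 2. Main results

The parameters $\beta=\beta_N$ and $B=B_N$ may depend on $N$. Convergence along all parameter sequences therefore means convergence that is uniform in the parameters.

**Assumption 2.1** (Bounded ferromagnetic parameters). $\beta_N\ge0$ and $\sup_N(\beta_N+|B_N|)<\infty$.

**Theorem 2.1.** *Let $G_N$ be arbitrary $d$-regular graphs with $d=o(N^{1/6})$, and let Assumption 2.1 hold.*

*(a) For every positive sequence $\varepsilon_N\to0$,*
$$
\mathbb P\big(|T_N|\le\varepsilon_Nd^{-3/2}\big)\to0,\qquad\mathbb P\big(S_N\le\varepsilon_Nd^{-3}\big)\to0.
$$

*(b) $T_N/\sqrt{S_N\vee N^{-1}}\xrightarrow{w}N(0,1)$.*

For the opposite regime, let $\lambda_N$ be the largest absolute eigenvalue of $A$ on $\mathbf 1^\perp$, and define
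$$
\kappa_N^2=\frac2{3\sqrt N}\sum_{i,j}\big((A^2)_{ij}\big)^3.
$$

**Assumption 2.2** (Expansion). $\lambda_N=O(N^{-1/12})$.

This assumption forces $d\gtrsim N^{1/6}$ and $\kappa_N=O(1)$; see (C.6). Conversely, it is typical at such degrees. Tikhomirov and Youssef [16, Theorem A] prove that, for $N^{1/7}\le d\le N/2$ and large $N$, a uniformly random $d$-regular graph has $\lambda_N\le L/\sqrt d$ with probability at least $1-1/N$, where $L$ is a constant.

**Theorem 2.2.** *Let Assumption 2.2 hold, and suppose $\kappa_N\to\kappa$. For every $a\in\mathbb R$ there is a sequence $\beta_N\to1$ with the following property. For every $b\in\mathbb R$, at the parameters $(\beta_N,bN^{-3/4})$,*
$$
\big(N^{1/4}T_N,\;N^{1/2}S_N\big)\xrightarrow{w}\big(\Psi'(W)+\kappa Z,\;\Psi''(W)+\kappa^2\big).
$$
*Here $\Psi(w)=w^4/12+aw^2/2-bw$, the variable $W$ has density proportional to $e^{-\Psi}$, and $Z\sim N(0,1)$ is independent of $W$.*

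The sequence $\beta_N$ depends on the graphs and is defined by (C.5). If $\lambda_N\le L/\sqrt d$, then
$$
\frac{2\sqrt N}{3d^3}\le\kappa_N^2\le\frac{2L^2\sqrt N}{3d^3}+o(1).
$$
On such graphs the Gaussian noise is thus present at $d\asymp N^{1/6}$ and vanishes for $d\gg N^{1/6}$.

**Corollary 2.1.**

*(a) Under Assumption 2.2 there are $\beta_N\to1$ and $B_N\to0$ such that $\liminf\mathbb P(T_N\le0)>1/2$. Hence no positive random variables $D_N$ satisfy $T_N/D_N\xrightarrow{w}N(0,1)$.*

*(b) Under Assumption 2.2 there are $\beta_N\to1$ such that $\liminf\mathbb P(S_N<0)>0$ at $B=0$.*

*(c) Let $1\le d_N\le N/2$ with $Nd_N$ even. The conclusion of Theorem 2.1(b) holds for all $d_N$-regular graphs and all parameters satisfying Assumption 2.1 if and only if $d_N=o(N^{1/6})$.*

**Remark 2.1** (The orders in Theorem 2.1(a) are attained). Let $d\to\infty$, and take a growing number of disjoint copies of a graph on $d^6$ vertices with $\lambda\le L/\sqrt d$. Use $B=0$ and the temperature that Theorem 2.2 assigns to one copy. The copies are independent, so (C.9) gives $\mathbb ET_N^2\lesssim d^{-3}$. Theorem 2.1(b) then gives $S_N=O_{\mathbb P}(d^{-3})$.

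**Remark 2.2** (Comparison with [8]). Remark 5.3 of [8] states that $N^{1/4}T_N$ has a nondegenerate limit at $(\beta,B)=(1,0)$ on regular graphs of growing degree. That statement needs a lower bound on the degree. If $d=o(N^{1/6})$, Theorem 2.1(a) gives $N^{1/4}|T_N|\to\infty$ in probability.

## 3. Consequences for the maximum pseudolikelihood estimator

Suppose $\beta$ is known. The maximum pseudolikelihood estimator $\widehat B_{\rm PL}$ solves
$$
\sum_i\big(\sigma_i-\tanh(\beta m_i+\widehat B_{\rm PL})\big)=0.
$$
Let $\widehat U_N$ and $\widehat S_N$ be $U_N$ and $S_N$ computed at $\widehat B_{\rm PL}$, and let $\widehat B_{\rm ML}$ be the maximum likelihood estimator. Both estimators exist unless all spins are equal, an event whose probability tends to zero.

**Corollary 3.1.**

*(a) In the setting of Theorem 2.1,*
$$
\frac{\sqrt N\,\widehat U_N(\widehat B_{\rm PL}-B)}{\sqrt{\widehat S_N\vee N^{-1}}}\xrightarrow{w}N(0,1),
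$$
*and $\mathbb P\big(|\widehat B_{\rm PL}-B|\le\varepsilon_N(Nd^3)^{-1/2}\big)\to0$ whenever $\varepsilon_N\to0$.*

*(b) In the setting of Corollary 2.1(a), $\liminf\mathbb P(\widehat B_{\rm PL}\le B_N)>1/2$. Hence no choice of standard error makes the Wald statistic asymptotically standard Gaussian.*

*(c) If $d=o(N^{1/6})$ and $\lambda_N\to0$, there are $\beta_N\to1$ such that, at $B=0$,*
$$
\widehat B_{\rm ML}=O_{\mathbb P}(N^{-3/4}),\qquad\widehat B_{\rm ML}/\widehat B_{\rm PL}\xrightarrow{\mathbb P}0.
$$

Theorem 5.5 of [8] shows that $\widehat B_{\rm PL}$ is efficient at fixed $B\ne0$ whenever $d\to\infty$. By part (c), this does not extend uniformly to the critical point, even in rate.

## 4. Discussion and proof overview

The exponent has a simple heuristic explanation. Near criticality the part of $T_N$ that is linear in the spins almost cancels, and the cubic term of $\tanh$ leaves two contributions.

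- The global contribution is $\sqrt N\,\bar\sigma^3/3$, where $\bar\sigma$ is the average spin. On an expander it is non-Gaussian and has variance of order $N^{-1/2}$.
- The local contribution is a sum of about $Nd^3/6$ products $\sigma_j\sigma_k\sigma_l$ over triples with a common neighbor, each with coefficient about $2N^{-1/2}d^{-3}$. Its variance is of order $d^{-3}$.

The two balance at $d=N^{1/6}$.

**Road map and main ideas.**

1. **Anti-concentration without mixing.** We prove a Bessel inequality for expected third derivatives that holds at every temperature (Lemma B.1). For independent spins it follows from Parseval's identity. Applied to a bounded function of $T_N$, it shows that the local contribution cannot be cancelled.

2. **From anti-concentration to the pivot.** We use Stein's method for conditionally centered sums, as in [7, 11, 13]. Exponential moments are controlled by a differential inequality, in the spirit of [5].

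3. **Separating the two contributions.** On expanders we use the Gaussian decomposition of Bauerschmidt and Bodineau [2] and condition on the uniform part of the auxiliary field. We bound derivatives in that field by differentiating a Langevin dynamics, an idea related to [12]. The quartic law of the magnetization (compare [9, 10, 15]) is only an intermediate step here. The main work is to compute the conditional variance of $T_N$ to precision $o(N^{-1/2})$.

We do not treat irregular graphs, negative $\beta$, general weights or other spin distributions, all of which [8] allows under (1.3).

## Appendix A. Preliminaries and auxiliary results

Assumption 2.1 is in force throughout, and we drop the subscript from $T_N$. The symbols $\lesssim$ and $O(\cdot)$ hide constants independent of $N$, and all estimates are for large $N$. For $x\in\mathbb R^N$ write $\langle x\rangle=N^{-1}\sum_ix_i$ and $\|x\|_p=\langle|x|^p\rangle^{1/p}$. Products and functions of vectors are taken coordinatewise.

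### A.1. Discrete calculus

Identify a function $F$ on $\{-1,1\}^N$ with its multilinear extension to $[-1,1]^N$. Let $\partial_JF$ be its mixed derivative in the coordinates $J\subseteq[N]$, and let $|F|_\infty$ be its maximum modulus.

We repeatedly use the following *averaging principle*. Freeze the spins outside $J$. If a smooth function $H$ on $[-1,1]^J$ agrees with $F$ at the vertices, then $\partial_JF$ is the average of $\partial_JH$ over $[-1,1]^J$. In particular, if $\mathcal N(i)$ is the neighborhood of $i$ and $|J|=k\ge1$, then
$$
\partial_Jt_i=\mathbb 1\{J\subseteq\mathcal N(i)\}\,(\beta/d)^k\big(\tanh^{(k)}(\beta m_i+B)+O(1/d)\big).\tag{A.1}
$$

Call a family $f=(f_i)_{i\in[N]}$ *tame* if, for each fixed $k\ge0$,
$$
\max_i\sum_{|J|=k}|\partial_Jf_i|_\infty+\max_j\sum_i\sum_{|J|=k,\,J\ni j}|\partial_Jf_i|_\infty\lesssim1.
$$
The families $\sigma$ and $t$ are tame. Sums and products of tame families are tame, by the Leibniz rule and the averaging principle. If $f$ is tame, so is $(\partial_j\sum_if_i)_j$.

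Put $Y_i=\sigma_i-t_i$, $s_i=1-t_i^2$ and
$$
e_j=\sqrt N\,\partial_jT=1-\sum_i\partial_jt_i=1-\beta(As)_j+O(1/d).\tag{A.2}
$$
These families are tame, and neither $s_j$ nor $e_j$ depends on $\sigma_j$. Conditioning on the other spins gives $\mathbb E[Y_jF]=\mathbb E[s_j\partial_jF]$. Therefore
$$
\mathbb E[TF]=\mathbb E[DF],\qquad DF:=N^{-1/2}\sum_js_j\partial_jF.\tag{A.3}
$$
Set $\Gamma=DT=\langle se\rangle$.

**Lemma A.1.** *If $\rho$ is tame and each $\rho_j$ is free of $\sigma_j$, then $\mathbb E(\sum_jY_j\rho_j)^2\lesssim\sum_j\mathbb E|\rho_j|$. Moreover,*
$$
\mathbb E(S_N-\Gamma)^2\lesssim N^{-1}\big(\mathbb E\langle|t|\rangle+1/d\big).
$$

*Proof.* The first expectation equals $\sum_j\mathbb E[s_j\rho_j\,\partial_j\sum_kY_k\rho_k]$, and the derivative is bounded by tameness.

For $i\in\mathcal N(j)$ we have $t_i-t_i^j=\sigma_j\partial_jt_i+g(\beta(m_i-\sigma_j/d)+B)$, where
$$
g(x)=\tfrac12\tanh(x+\beta/d)+\tfrac12\tanh(x-\beta/d)-\tanh x.
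$$
The function $g$ and each of its derivatives are $O(d^{-2})$. Hence $\sum_i(t_i-t_i^j)=\sigma_j(1-e_j)+r_j$, where $r$ is tame, $r_j$ is free of $\sigma_j$, and $|r_j|\lesssim1/d$. Since $Y_j\sigma_j=s_j-t_jY_j$, we get
$$
S_N-\Gamma=\langle Y\,(t(1-e)-r)\rangle.
$$
Now apply the first assertion. ∎

### A.2. The mean-field limit

**Lemma A.2.** *Suppose $d\to\infty$ and $(\beta_N,B_N)\to(\beta_*,B_*)$ with $B_*\ge0$. Let $t_*$ be the largest solution of $x=\tanh(\beta_*x+B_*)$. Then $\mathbb E\langle(|t|-t_*)^2\rangle\to0$, and*
$$
\Gamma\xrightarrow{\mathbb P}(1-t_*^2)\big(1-\beta_*(1-t_*^2)\big).
$$
*This limit is positive unless $(\beta_*,B_*)=(1,0)$.*

*Proof.* The case $\beta_*=0$ is immediate, so let $\beta_*>0$. We have $(A^2)_{jk}\le1/d$ and $\sum_k|\mathbb EY_jY_k|\le\sum_k|\partial_jY_k|_\infty\lesssim1$. Thus $\mathbb E\|AY\|_2^2\lesssim1/d$.

Let $g(x)=\tanh(\beta_*Ax+B_*\mathbf 1)$. This map is monotone, and Lipschitz in $\|\cdot\|_2$. Since $m=At+AY$, we have $|t|\le g(|t|)+\xi$ with $\mathbb E\|\xi\|_2^2\to0$. Iterate a fixed number of times, starting from $|t|\le\mathbf 1$. The iterates of $g$ started at $\mathbf 1$ decrease to $t_*\mathbf 1$, so $\mathbb E\|(|t|-t_*)_+\|_2^2\to0$.

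By [1, Theorem 2.1], on regular graphs with $d\to\infty$ and for $\beta\ge0$, the log partition function divided by $N$ converges to
$$
\max_{|x|\le1}\{\beta x^2/2+Bx+H(x)\},
$$
where $H(x)$ is the entropy of a spin with mean $x$. The convergence is locally uniform, because these functions are uniformly Lipschitz in $(\beta,B)$. At $(\beta_*,B_*)$ the limit has $\beta$-derivative $t_*^2/2$. Convexity therefore gives $\mathbb E\langle\sigma m\rangle\to t_*^2$. Also
$$
\langle\sigma m\rangle=\langle t\,At\rangle+\langle(\sigma+t)\,AY\rangle\le\langle t^2\rangle+2\|AY\|_2.
$$
So $\liminf\mathbb E\langle t^2\rangle\ge t_*^2$. Together with the upper bound, this proves the first claim.

The limit of $\Gamma$ follows from (A.2). Its positivity is the usual stability of the Curie–Weiss fixed point [9, Lemma 1.1]. ∎

### A.3. A Stein identity at small variance

**Lemma A.3.** *Let $v=v_N\le1$ satisfy $\sqrt Nv\to\infty$. Put $\Gamma_v=(\Gamma^2+v^2)^{1/2}$ and $R=T/\sqrt{\Gamma_v}$. Then $\Gamma\ge-O_{\mathbb P}(N^{-1/2})$ and $R$ is tight. If also $\Gamma/v\to\infty$ in probability, then $R\xrightarrow{w}N(0,1)$.*

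*Proof.* Put $\Lambda=D\Gamma$ and $\Theta=N^{-1/2}\sum_js_j\sigma_j(\partial_jT)^2$. Tameness gives
$$
|\partial_jT|\lesssim N^{-1/2},\qquad|\partial_j\Gamma|\lesssim N^{-1},\qquad|\partial_j\Lambda|+|\partial_j\Theta|\lesssim N^{-3/2}.\tag{A.4}
$$
For scalar or vector $F$, we have the exact chain rule
$$
\partial_jg(F)=\tfrac12\sigma_j\big[g(F)-g(F-2\sigma_j\partial_jF)\big].\tag{A.5}
$$

*Step 1: exponential moments.* Fix $0<r\le\sqrt N$ and $y\in\{0,r^2/2\}$. For $|x|\le r$ let
$$
P_x=xT-\tfrac12x^2\Gamma+\tfrac16x^3(\Lambda+2\Theta)-y(\Gamma-x\Lambda).
$$
Then $\partial_jP_x=x\partial_jT+O(r^2/N)=O(r/\sqrt N)$. Expanding (A.5) to second order in (A.3) gives
$$
\mathbb E[Te^{P_x}]=\mathbb E\Big[e^{P_x}\big(x\Gamma-\tfrac12x^2\Lambda-y\Lambda-x^2\Theta+O(r^3/N)\big)\Big].
$$
The explicit terms cancel the remaining terms of $dP_x/dx$. Hence $|\frac d{dx}\log\mathbb Ee^{P_x}|\lesssim r^3/N$.

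Take $y=0$ and apply Cauchy–Schwarz to the two choices $x=\pm r$. This yields $\mathbb Ee^{-r^2\Gamma/2}\le e^{Cr^4/N}$. With $r=N^{1/4}$, it proves the lower bound on $\Gamma$. It also bounds $\mathbb Ee^{P_0}$ when $y=r^2/2$. The two choices of $y$ therefore give
$$
\mathbb E\exp(xT-\alpha x^2\Gamma+x^3\Xi)\le e^{Cx^4/N},\qquad|x|\le\sqrt N,
$$
for $(\alpha,\Xi)=(\frac12,\frac{\Lambda+2\Theta}6)$ and for $(\alpha,\Xi)=(1,\frac{4\Lambda+2\Theta}6)$.

*Step 2: bounds on $\Lambda$ and $\Theta$.* Let $0<r\le\sqrt N/2$. Apply Hölder's inequality at $x=\pm2r$ and $x=\mp r$, with weights $1/3$ and $2/3$. This eliminates $T$ and gives
$$
\mathbb E\exp(2r^3|\Xi|-2\alpha r^2\Gamma)\le2e^{Cr^4/N}.
$$
Thus $|\Xi|\le|\Gamma|/r+Cr/N+\zeta_r/r^3$, where $\zeta_r\ge0$ and $\mathbb E\zeta_r\le1$.

Consider the grid $r_k=c\,2^k\sqrt{Nv}$, $k\ge0$, restricted to $r_k\le\sqrt N/2$. Since $\Gamma_v$ is bounded, for a small constant $c$ there is always a grid point with $r_k\le c\sqrt{N\Gamma_v}<2r_k$. Using that point, we get
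$$
|\Xi|\,\Gamma_v^{-3/2}\lesssim(\sqrt Nv)^{-1}+v^{-3/2}\sum_k\zeta_{r_k}r_k^{-3}.
$$
Both $\Lambda$ and $\Theta$ are linear combinations of the two choices of $\Xi$. Consequently
$$
\mathbb E\big[(|\Lambda|+|\Theta|)\Gamma_v^{-3/2}\big]\lesssim(\sqrt Nv)^{-1}\to0.\tag{A.6}
$$

*Step 3: the Stein identity.* Let $f$ be smooth with $f'$ compactly supported. Put $\omega(y)=(y^2+v^2)^{-1/4}$ and $g(x,y)=\omega(y)f(x\omega(y))$. Then $|\partial_x^k\partial_y^lg|\lesssim\omega^{1+k+2l}$ and $\omega\le v^{-1/2}$. By (A.4) and (A.5),
$$
\partial_jg(T,\Gamma)=g_x\partial_jT+g_y\partial_j\Gamma-\sigma_jg_{xx}(\partial_jT)^2+O(N^{-3/2}v^{-2}).
$$
Inserting this in (A.3) and using (A.6), we obtain
$$
\mathbb E[Rf(R)]=\mathbb E[(\Gamma/\Gamma_v)f'(R)]+o(1).
$$
Choosing $f$ odd, nondecreasing and equal to $1$ on $[1,\infty)$ gives $\mathbb E|R|\lesssim1$. If $\Gamma/v\to\infty$, then $\Gamma/\Gamma_v\to1$. Every subsequential limit of $R$ then satisfies Stein's characterization of $N(0,1)$. ∎

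## Appendix B. Proof of Theorem 2.1

**Lemma B.1** (Bessel inequality). *For every $F$, we have $\sum_{|J|=3}(\mathbb E\,\partial_JF)^2\lesssim\mathbb EF^2$.*

*Proof.* For $|J|=3$ put
$$
\chi_J=\frac{\prod_{j\in J}\sigma_j}{8\,\mathbb P(\sigma_J\mid\sigma_{J^c})}.
$$
Summing over $\sigma_J$ shows that $\mathbb E[\chi_JF]=\mathbb E\,\partial_JF$.

For fixed $\sigma_J$, the function $\chi_J$ is smooth in the three bounded fields $\beta\sum_{k\notin J}A_{jk}\sigma_k+B$, $j\in J$, with bounded derivatives. By the averaging principle,
$$
|\mathbb E[\chi_J\chi_{J'}]|=|\mathbb E\,\partial_{J'}\chi_J|\lesssim\prod_{k\in J'\setminus J}\sum_{j\in J}A_{jk}.
$$
The sum of the right side over triples $J'$ is bounded, because $\sum_k\sum_{j\in J}A_{jk}=3$. The symmetric Gram matrix of the $\chi_J$ thus has bounded absolute row sums, and hence bounded operator norm. This is equivalent to the claim. ∎

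**Proposition B.1** (Anti-concentration). *Let $\eta=\eta_N\ge N^{-1/4}$ and $B_N\ge0$. Assume one of the following:*

*(i) $d$ is bounded;*

*(ii) $d\to\infty$, $d=o(N^{1/6})$ and $(\beta_N,B_N)\to(1,0)$.*

*Then $\mathbb P(|T|\le\eta)\lesssim\eta\,d^{3/2}+o(1)$.*

*Proof.* Let $g(x)=\eta\tanh(x/\eta)$. Then $|g|\le\eta$, $0<g'\le1$, $|g''|\le2g'/\eta$ and $|g'''|\lesssim\eta^{-2}$. Also $g'(x+y)\asymp g'(x)$ for $|y|\lesssim\eta$. It suffices to bound $\mathbb Eg'(T)$.

By Lemma A.1, $F=N^{-1/2}\sum_jY_je_j$ has bounded second moment. Since $s_j\gtrsim1$, the averaging principle gives
$$
\mathbb E[g'(T)\langle e^2\rangle]\lesssim N^{-1/2}\sum_j\mathbb E[s_je_j\,\partial_jg(T)]=\mathbb E[Fg(T)]\lesssim\eta.\tag{B.1}
$$

*Case (i).* Suppose all spins within distance two of $j$ equal $1$. Then
$$
1-e_j=\tfrac d2\big[\tanh(B+\beta)-\tanh(B+\beta-2\beta/d)\big]\le\tanh\beta.
$$
For $d\ge2$ this follows from the concavity of $\tanh$ on $[0,\infty)$. For $d=1$ the bracket is largest at $B=0$.

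There are at least $cN$ disjoint balls of radius two. Each is all plus with conditional probability at least $c>0$, given the spins outside it. Hence $\langle e^2\rangle\ge c'>0$ with probability tending to one, and (B.1) proves the claim.

*Case (ii).* Let $\mathcal T$ be the set of triples contained in some neighborhood. Each vertex belongs to at most $d^3$ of them. By (A.1), $\partial_JT=0$ for all other triples, and
$$
|\partial_j\partial_kT|_\infty\lesssim N^{-1/2}d^{-1},\qquad\sum_{J\in\mathcal T}|\partial_JT|_\infty\lesssim\sqrt N.
$$

Fix $J\in\mathcal T$ and let its three coordinates vary in $[-1,1]$. Then $T$ changes by $O(N^{-1/2})$, and $|\partial_lT|\lesssim N^{-1/2}(|e_l|+1/d)$ for $l\in J$. The ordinary chain rule and the averaging principle give
$$
|\partial_Jg(T)-g'(T)\partial_JT|\lesssim\frac{|\partial_JT|_\infty}{\sqrt N\eta}+\frac{g'(T)}{Nd\eta}\sum_{l\in J}\Big(|e_l|+\frac1d\Big)+\frac1{N^{3/2}\eta^2}.
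$$
Sum over $\mathcal T$, divide by $\sqrt N$ and take expectations. By (B.1) and Cauchy–Schwarz, $\mathbb E[g'(T)\langle|e|\rangle]\lesssim\sqrt\eta$. The total error is therefore at most a constant times
$$
\frac d{\sqrt N\eta}+\frac{d^2}{\sqrt{N\eta}}+\frac{d^3}{N\eta^2}\le\frac d{N^{1/4}}+\frac{d^2}{N^{3/8}}+\frac{d^3}{N^{1/2}}\to0.
$$

For the main term, (A.1), Lemma A.2 and $\tanh'''(0)=-2$ give
$$
N^{-1/2}\sum_{J\in\mathcal T}\partial_JT=-\binom d3\frac{\beta^3}{d^3}\big(\langle\tanh'''(\beta m+B)\rangle+O(1/d)\big)\to\frac13\quad\text{in }L^1.
$$
Finally, Cauchy–Schwarz and Lemma B.1 yield
$$
\tfrac13\mathbb Eg'(T)+o(1)=N^{-1/2}\sum_{J\in\mathcal T}\mathbb E\,\partial_Jg(T)\lesssim N^{-1/2}|\mathcal T|^{1/2}\eta\le\eta\,d^{3/2}.\qquad∎
$$

*Proof of Theorem 2.1.* By spin-flip symmetry we may assume $B_N\ge0$. Passing to subsequences, we may also assume that the parameters converge and that $d$ is either constant or tends to infinity.

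Suppose first that $d\to\infty$ and the limiting parameter is not $(1,0)$. By Lemma A.2, $\Gamma$ converges to a positive constant. Lemma A.3 with $v=N^{-1/4}$ shows that $T$ converges to the centered Gaussian with that variance. Both assertions now follow from Lemma A.1.

In all other cases Proposition B.1 applies. Choose $v$ with $N^{-1/2}\ll v\ll d^{-3}$ and $v\ge(\varepsilon_N+\varepsilon_N^2)d^{-3}$. Taking $\eta=L\sqrt v$ for each fixed $L$ shows that $|T|/\sqrt v\to\infty$ in probability.

Since $R$ is tight by Lemma A.3, it follows that $\Gamma_v/v\to\infty$. The lower bound on $\Gamma$ in that lemma then forces $\Gamma/v\to+\infty$. Hence $R\xrightarrow{w}N(0,1)$. Lemma A.1 gives $S_N=\Gamma+O_{\mathbb P}(N^{-1/2})$, so $S_N/\Gamma_v\to1$ in probability. This proves (a) and (b). ∎

## Appendix C. Proof of Theorem 2.2

We take $B=0$ and $\beta\in[1/2,2]$ until the last step. Section C.1 assumes only that $\lambda_N\le\delta$ for a positive sequence $\delta=\delta_N\to0$. This implies $d\to\infty$, since $1/d=N^{-1}\operatorname{tr}A^2\le\delta^2+1/N$.

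### C.1. Conditioning on the uniform field

Let
$$
K=\beta(A-\mathbf 1\mathbf 1^\top/N)+3\delta(I-\mathbf 1\mathbf 1^\top/N).
$$
This matrix annihilates $\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[\delta,5\delta]$. Give $(\sigma,\varphi,h)\in\{-1,1\}^N\times\mathbf 1^\perp\times\mathbb R$ the density proportional to
$$
\exp\Big(-\frac12\varphi^\top K^{-1}\varphi-\frac{Nh^2}{2(\beta+3\delta)}+\sum_i\sigma_i(\varphi_i+h)\Big).
$$
Gaussian integration shows that $\sigma$ has law (1.1). Write $\mathbb E_h$ and $\operatorname{Var}_h$ for the mean and variance given $h$.

Given $(\varphi,h)$, the spins are independent with means $u_i=\tanh(\varphi_i+h)$. So $\mathbb E[F\mid\varphi,h]=F(u)$, and orthogonal expansion gives
$$
\operatorname{Var}_hF=\operatorname{Var}_hF(u)+\sum_{J\ne\emptyset}\mathbb E_h\Big[(\partial_JF(u))^2\prod_{j\in J}(1-u_j^2)\Big].\tag{C.1}
$$
Expanding each $\partial_JF$ in the same way shows that the terms with $|J|\ge k$ sum to at most $\sum_{|J|=k}\mathbb E_h(\partial_JF)^2$.

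Given $h$, the negative log-density of $\varphi$ has Hessian at least $((5\delta)^{-1}-1)I$ on $\mathbf 1^\perp$. The Brascamp–Lieb inequality [4] bounds the variance of a function by its mean squared gradient divided by this constant. Together with (C.1), it gives
$$
\operatorname{Var}_hF(u)\lesssim\delta\sum_j\mathbb E_h(\partial_jF(u))^2,\qquad\operatorname{Var}_hF\lesssim\sum_j\mathbb E_h(\partial_jF)^2.\tag{C.2}
$$

**Lemma C.1.** *For tame $f$ and fixed $k\ge1$, $p\ge2$,*
$$
\sup_h\Big|\frac{d^k}{dh^k}\mathbb E_h\langle f\rangle\Big|\lesssim1,\qquad\max_j|\mathbb E_h\sigma_j|\lesssim N^{1/p}|h|.
$$

*Proof.* We have $\|K\|_{2\to2}\le5\delta$ and $\|K\|_{\infty\to\infty}\lesssim1$. By Riesz–Thorin interpolation, $\|K\|_{p\to p}\to0$ for every fixed $2\le p<\infty$.

Using one Brownian motion $\mathcal B$ for all $h$, solve
$$
d\varphi_\theta=(-\varphi_\theta+Ku_\theta)\,d\theta+\sqrt{2K}\,d\mathcal B_\theta,\qquad u_\theta=\tanh(\varphi_\theta+h\mathbf 1),\qquad\varphi_0=0.\tag{C.3}
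$$
The drift is contractive, and the invariant law is that of $\varphi$ given $h$. The solution is pathwise smooth in $h$, and
$$
\partial_h^k\varphi_\theta=\int_0^\theta e^{-(\theta-\theta')}K\,\partial_h^ku_{\theta'}\,d\theta',\qquad\partial_h^ku_\theta=(1-u_\theta^2)\,\partial_h^k\varphi_\theta+R_k.
$$
Here $R_k$ is a coordinatewise polynomial in $\partial_h\varphi_\theta,\dots,\partial_h^{k-1}\varphi_\theta$ with bounded coefficients.

We argue by induction on $k$, for all fixed $p$. Hölder's inequality and the induction hypothesis bound $\|R_k\|_p$. The term containing $\partial_h^k\varphi$ is absorbed because $\|K\|_{p\to p}\le1/2$ for large $N$. Hence $\|\partial_h^k\varphi_\theta\|_p+\|\partial_h^ku_\theta\|_p\lesssim1$, uniformly in $\theta$, $h$ and the Brownian path.

The $k$th derivative of $\langle f\rangle(u_\theta)$ in $h$ is a sum of boundedly many terms
$$
\frac1N\sum_i\sum_{j_1,\dots,j_r}\partial_{j_1}\cdots\partial_{j_r}f_i(u_\theta)\,x^{(1)}_{j_1}\cdots x^{(r)}_{j_r},
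$$
where each $x^{(l)}$ is an $h$-derivative of $u_\theta$. By the arithmetic–geometric mean inequality and tameness, such a term is $O(\sum_l\|x^{(l)}\|_r^r)=O(1)$. Similarly, each coordinate of $\partial_hu_\theta$ is $O(N^{1/p})$.

Take expectations and let $\theta\to\infty$. The bounds pass to the smooth limits through finite differences. The second claim follows because $\mathbb E_0\sigma_j=0$. ∎

Define $\mu(h)=\mathbb E_h\langle\sigma\rangle$, $\tau(h)=\mathbb E_h\langle Y\rangle$ and $\gamma(h)=\mathbb E_h\Gamma$. The first two functions are odd and the third is even.

Equation (C.3) gives $\mathbb E_h\|\varphi\|_2^2\lesssim\delta$. Also $\|m-\langle\sigma\rangle\mathbf 1\|_2\le\delta$. Therefore $\langle\sigma\rangle-\tanh h$ and $\|m-(\tanh h)\mathbf 1\|_2$ tend to zero in conditional mean square, uniformly in $h$ and $\beta$. So $\mu\to\tanh$ uniformly. If $\beta\to1$, then by (A.2) we also have, uniformly in $h$,
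$$
\tau(h)\to\tanh h-\tanh(\tanh h),\qquad\gamma(h)\to\operatorname{sech}^2(\tanh h)\tanh^2(\tanh h).
$$
Lemma C.1 bounds the derivatives of every order, so all derivatives converge as well. In particular, $\mu'(0)\to1$ uniformly in $\beta$. When $\beta\to1$, we have $\gamma(0)\to0$ and, for all $h$,
$$
\begin{aligned}
\mu(h)&=\mu'(0)h-(\tfrac13+o(1))h^3+O(|h|^5),\\
\tau(h)&=\tau'(0)h+(\tfrac13+o(1))h^3+O(|h|^5),\\
\gamma(h)&=\gamma(0)+(1+o(1))h^2+O(h^4).
\end{aligned}\tag{C.4}
$$

Since $\mu'(0)$ is continuous in $\beta$, for large $N$ we can choose $\beta=\beta_N$ with
$$
\frac1{\beta+3\delta}-\mu'(0)=\frac a{\sqrt N}.\tag{C.5}
$$
Necessarily $\beta_N\to1$. We fix this choice. Put $w=N^{1/4}h$ and $W_N=N^{1/4}\langle\sigma\rangle$, and let $W$ be as in Theorem 2.2 with $b=0$.

**Lemma C.2.** *The variable $w$ converges in law to $W$ and has uniformly sub-Gaussian tails. Moreover, $W_N-w\to0$ in $L^2$, and $\sup_N\mathbb Ee^{bW_N}<\infty$ for every $b$.*

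*Proof.* The density of $h$ is proportional to $e^{-NI(h)}$, where $I$ is even, $I(0)=0$, and
$$
I'(h)=\frac h{\beta+3\delta}-\mu(h)=\frac{ah}{\sqrt N}+(\tfrac13+o(1))h^3+O(|h|^5).
$$
Hence $NI(N^{-1/4}x)\to ax^2/2+x^4/12$ for each $x$.

For a small fixed $h_0>0$, we have $I'(h)\ge ah/\sqrt N+h^3/6$ on $[0,h_0]$. On $[h_0,\infty)$ we have $I'(h)\ge ch$, since $\mu\to\tanh$ uniformly. Thus $e^{-NI(N^{-1/4}x)}\lesssim e^{-x^2/4}$, and dominated convergence proves the first assertion.

The second assertion follows from (C.4) and $\operatorname{Var}_h\langle\sigma\rangle=\mu'(h)/N\lesssim1/N$. Finally, $|\mu(x)|\lesssim|x|$ gives
$$
\mathbb E_he^{bW_N}=\exp\Big(N\int_h^{h+bN^{-3/4}}\mu(x)\,dx\Big)\le e^{C|b|(|w|+|b|)}.\qquad∎
$$

### C.2. The conditional variance

From now on Assumption 2.2 holds, and $\delta=LN^{-1/12}$ for a constant $L$. Thus $\delta^6\asymp N^{-1/2}$ and $1/d\lesssim\delta^2$. We have $(A^2)_{jk}\le1/d$ and $\sum_k((A^2)_{jk})^2\le1/N+\lambda_N^2/d$. Therefore
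$$
\sum_k\big((A^2)_{jk}\big)^r\lesssim\delta^{2r}\qquad(r\ge2).\tag{C.6}
$$

**Lemma C.3.** *Uniformly for $|h|\le N^{-1/5}$,*
$$
\operatorname{Var}_hT=\frac{\kappa_N^2+o(1)}{\sqrt N}+O(\gamma(h)^2),\qquad\operatorname{Var}_h\Gamma=o(1/N),\qquad\mathbb E_h\langle e^2\rangle\lesssim\gamma(h)^2+\delta^4.
$$

*Proof.* Let $n_J$ be the number of common neighbors of the vertices in $J$. Double counting and (C.6) give, for $r\ge2$,
$$
\nu_r:=\frac1{Nd^{2r}}\sum_{|J|=r}n_J^2=\frac1{Nd^{2r}}\sum_{i,k}\binom{d^2(A^2)_{ik}}r\lesssim\delta^{2r}.
$$
Since $\binom n3=n^3/6+O(n^2)$, we also have $4\nu_3=\kappa_N^2/\sqrt N+O(\delta^8)$.

*Moments of the local fields.* Lemma C.1 with $p=30$ gives $|\mathbb E_h\sigma_j|\lesssim\delta^2$. By (C.2), $\mathbb E_hu_j^2\lesssim\delta$. Then (C.1) and (C.2) give $\operatorname{Var}_h(x^\top\sigma)=(1+O(\delta))x^\top x$ for every $x\in\mathbb R^N$. Consequently
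$$
|\mathbb E_hm_i|\lesssim\delta^2,\quad\mathbb E_hm_i^2=\frac1d+O(\delta^3),\quad\mathbb E_hm_i^4\lesssim\delta^4,\quad\mathbb E_h(A^2\sigma)_j^2\lesssim\delta^4.\tag{C.7}
$$
The third bound uses (C.2) with $F=m_i^2$, and the fourth uses (C.6).

*First derivatives.* For $i\in\mathcal N(j)$, the averaging principle gives
$$
\partial_jt_i=\frac\beta d\Big(1-\beta^2(m_i-\sigma_j/d)^2+O(m_i^4+d^{-2})\Big).
$$
Summing over $i$, we get
$$
e_j=1-\beta+\beta^3(Am^2)_j-\frac{2\beta^3}d\,\sigma_j(A^2\sigma)_j+O\big((Am^4)_j+d^{-2}\big).
$$
Put $\alpha=1-\beta+\beta^3\mathbb E_h\langle m^2\rangle$. By (C.7), the vector $\mathbb E_hm^2$ is within $O(\delta^3)$ of a constant vector. Since $A$ contracts $\mathbf 1^\perp$ by the factor $\delta$, we obtain
$$
\|\mathbb E_he-\alpha\mathbf 1\|_2\lesssim\delta^4.
$$
The same expansion and (C.7) give $\mathbb E_h\|e-\alpha\mathbf 1\|_2^2\lesssim\delta^4$. It follows that
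$$
\gamma(h)=\mathbb E_h\langle e\rangle-\mathbb E_h\langle t^2e\rangle=\alpha(1+O(\delta^2))+O(\delta^4).
$$
This proves the bound on $\mathbb E_h\langle e^2\rangle$. It also gives $\sum_j(\mathbb E_h\partial_jT)^2\lesssim\gamma(h)^2+\delta^8$.

*Second derivatives.* By (C.7), $\mathbb E_h\tanh''(\beta m_i)=O(\delta^2)$. So (A.1) gives $\sum_{|J|=2}(\mathbb E_h\partial_JT)^2\lesssim\delta^4\nu_2\lesssim\delta^8$.

*Third derivatives.* For $|J|=3$, (A.1) and (C.7) give $\partial_JT=2N^{-1/2}d^{-3}n_J(1+\epsilon_J)$. Here $\epsilon_J$ is bounded and $\mathbb E_h|\epsilon_J|\to0$, uniformly in $J$. Since $\mathbb E_hu_j^2\lesssim\delta$, the terms with $|J|=3$ in (C.1) sum to $4\nu_3(1+o(1))$.

*The other terms of (C.1).* Those with $|J|\ge4$ sum to $O(\nu_4)=O(\delta^8)$, by (A.1). For the rest, let $\mathcal E_r=\sum_{|J|=r}\mathbb E_h(\partial_JT(u))^2$. By (C.2),
$$
\mathcal E_r\lesssim\sum_{|J|=r}(\mathbb E_h\partial_JT)^2+\delta\,\mathcal E_{r+1}.
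$$
Starting from $\mathcal E_3\lesssim\delta^6$, we obtain $\mathcal E_2\lesssim\delta^7$ and $\mathcal E_1\lesssim\gamma(h)^2+\delta^8$. Also $\operatorname{Var}_hT(u)\lesssim\delta\mathcal E_1$. Substitution in (C.1) proves the formula for $\operatorname{Var}_hT$.

*The variance of $\Gamma$.* The averaging principle and $|\tanh''x|\lesssim|x|$ give
$$
N|\partial_k\Gamma|\lesssim\sum_j(|\partial_ks_j|+|\partial_ke_j|)\lesssim(A|m|)_k+1/d.
$$
By (C.2) and (C.7), $\operatorname{Var}_h\Gamma\lesssim\delta^2/N$. ∎

### C.3. Identification of the limit

*Proof of Theorem 2.2.* Put $X_N=N^{1/4}T$. By Lemma C.2, the event $|h|>N^{-1/5}$ has probability smaller than any power of $N$. It can therefore be ignored in the moment computations below. By (C.7), $\mathbb E\langle t^2\rangle\to0$. In Steps 1–3 we take $b=0$.

*Step 1: the conditional mean.* Let $a_N=\sqrt N\tau'(0)$. By (C.4),
$$
\mathbb E_hX_N=a_Nw+w^3/3+o_{L^2}(1).
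$$
Identity (A.3) gives $\mathbb E[X_NW_N]=\mathbb E\langle s\rangle\to1$. The expected conditional covariance of $X_N$ and $W_N$ tends to zero, because $\mathbb E\operatorname{Var}_hT\to0$ and $\operatorname{Var}_h(\sqrt N\langle\sigma\rangle)\lesssim1$. Therefore
$$
a_N(\mathbb EW^2+o(1))+\mathbb EW^4/3\to1.
$$
Integration by parts gives $a\,\mathbb EW^2+\mathbb EW^4/3=\mathbb E[W\Psi'(W)]=1$. Thus $a_N\to a$.

*Step 2: the variance estimate.* By (A.3), $\mathbb EX_N^2=\sqrt N\,\mathbb E\Gamma$. Evaluating both sides with Step 1, Lemma C.3 and (C.4), we find
$$
\mathbb E\Psi'(W)^2+\kappa^2+O(\sqrt N\gamma(0)^2)=\sqrt N\gamma(0)+\mathbb EW^2+o(1).
$$
Now $\mathbb E\Psi'(W)^2=\mathbb E\Psi''(W)=a+\mathbb EW^2$, and $\gamma(0)\to0$. It follows that $\sqrt N\gamma(0)\to p:=a+\kappa^2$. By Lemma C.3 and (C.4),
$$
\sqrt N\,\Gamma=p+w^2+o_{L^2}(1).\tag{C.8}
$$
The same holds for $\sqrt NS_N$, by Lemma A.1. In particular,
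$$
\mathbb EX_N^2\lesssim1.\tag{C.9}
$$

*Step 3: the noise is Gaussian.* Let $(W,X)$ be a subsequential limit of $(W_N,X_N)$. We have $\partial_jW_N=N^{-3/4}$ and $\partial_jX_N=N^{-1/4}e_j$. For $F\in C_c^\infty(\mathbb R^2)$ evaluated at $(W_N,X_N)$, (A.3) and (A.5) give
$$
\mathbb E[X_NF]=\mathbb E\big[\langle s\rangle F_w+\sqrt N\,\Gamma F_x\big]+O\big(N^{-3/4}+N^{1/4}\mathbb E\langle e^2\rangle\big).
$$
The error tends to zero, since $\mathbb E\langle e^2\rangle\lesssim N^{-1/3}$ by Lemma C.3 and Step 2. Using (C.8), we obtain
$$
\mathbb E[XF(W,X)]=\mathbb E\big[F_w(W,X)+(p+W^2)F_x(W,X)\big].
$$

Put $Q=X-pW-W^3/3$, and take $F(w,x)=f(w)g(x-pw-w^3/3)$ with $f,g\in C_c^\infty(\mathbb R)$. The identity becomes
$$
\mathbb E\big[g(Q)\{(Q+pW+W^3/3)f(W)-f'(W)\}\big]=0.
$$
Hence, given $Q=q$, the variable $W$ has density proportional to $\exp(-qw-pw^2/2-w^4/12)$. The joint law of $(W,Q)$ is therefore
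$$
\exp(-qw-pw^2/2-w^4/12)\,dw\,\varrho(dq)
$$
for some positive measure $\varrho$.

Lemma C.2 gives the marginal law of $W$. Comparing the two expressions shows that $\int e^{-qw}\varrho(dq)$ is a constant multiple of $e^{\kappa^2w^2/2}$. This holds for almost every $w$, and so for every $w$ by convexity. By uniqueness of Laplace transforms, $\varrho$ is a multiple of $N(0,\kappa^2)$.

Thus, given $W=w$, the variable $Q$ has law $N(-\kappa^2w,\kappa^2)$. Equivalently,
$$
X=aW+W^3/3+\kappa Z,
$$
with $Z$ standard Gaussian and independent of $W$. Together with (C.8), this proves the theorem for $b=0$, jointly with $W_N\xrightarrow{w}W$.

*Step 4: adding the field.* Replacing $B=0$ by $B=bN^{-3/4}$ in (1.2) changes $X_N$ by $-b\langle s\rangle+O(N^{-3/4})$, and changes $S_N$ by $O(N^{-3/4})$. The likelihood ratio of the two models is proportional to $e^{bW_N}$, which is uniformly integrable by Lemma C.2. So the limit law is tilted by $e^{bW}$, and $X$ is shifted by $-b$. This is the stated limit. ∎

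## Appendix D. Proofs of the corollaries

*Proof of Corollary 2.1.* The sequence $\kappa_N$ is bounded, and the choice (C.5) does not involve $\kappa$. We may therefore apply Theorem 2.2 along subsequences, provided that $a$ and $b$ are chosen uniformly over bounded $\kappa$.

(a) Take $a=0$ and $b=y^3/3$ with $y$ large, and put $\epsilon=y^{-2}$. The variable $\xi=y(W-y)$ has density proportional to
$$
\exp(-x^2/2-\epsilon x^3/3-\epsilon^2x^4/12)\le e^{-x^2/6}.
$$
This bound permits two differentiations in $\epsilon$ under the integral sign. If $\Phi$ is the standard normal distribution function, we get, uniformly in $x$,
$$
\mathbb P(\xi\le x)=\Phi(x)+\tfrac\epsilon3(x^2+2)\Phi'(x)+O(\epsilon^2).
$$
The event $\Psi'(W)+\kappa Z\le0$ is the event
$$
\xi\le y^2\big((1-3\kappa Zy^{-3})^{1/3}-1\big)=-\kappa\sqrt\epsilon\,Z+O(\epsilon^2Z^2).
$$
Average over $Z$. Since $\mathbb E\Phi(-\kappa\sqrt\epsilon Z)=1/2$,
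$$
\mathbb P(\Psi'(W)+\kappa Z\le0)=\frac12+\frac{2\epsilon}{3\sqrt{2\pi}}+O(\epsilon^2),
$$
uniformly over bounded $\kappa$. The limit law has no atoms, so a large fixed $y$ gives the first claim. Division by a positive $D_N$ preserves the sign of $T_N$, which gives the second.

(b) Take $b=0$ and $a=-1-\sup_N\kappa_N^2$. Every subsequential limit of $\sqrt NS_N$ is then at most $W^2-1$, which is negative with positive probability.

(c) Sufficiency is Theorem 2.1. If $d_N$ is not $o(N^{1/6})$, then $d_N\gtrsim N^{1/6}$ along a subsequence. Along it, [16] supplies graphs satisfying Assumption 2.2, and part (a) applies. ∎

*Proof of Corollary 3.1.* Write $T_N(x)$, $U_N(x)$ and $S_N(x)$ for the statistics computed with $x$ in place of $B$. Then $T_N'(x)=-\sqrt N\,U_N(x)$. The functions $U_N$ and $S_N$ are uniformly Lipschitz in $x$, and $U_N$ is bounded away from zero on compact sets. Since $\mathbb ET_N^2=\mathbb E\Gamma\lesssim1$, it follows that
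$$
\widehat B_{\rm PL}-B=\frac{T_N}{\sqrt N\,U_N}(1+o_{\mathbb P}(1))=O_{\mathbb P}(N^{-1/2}).
$$

(a) By Theorem 2.1(a), $\widehat S_N-S_N=O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(S_N)$. Also $\widehat U_N/U_N\to1$ in probability. Both assertions now follow from Theorem 2.1.

(b) Whenever the estimator exists, $\widehat B_{\rm PL}\le B$ if and only if $T_N\le0$. Apply Corollary 2.1(a).

(c) Choose $\beta_N$ by (C.5) with $a=0$. The likelihood equation sets $W_N$ equal to its mean under the field $\widehat B_{\rm ML}$, and this mean is increasing in the field. By Lemma C.2, under the field $bN^{-3/4}$ the mean converges to $\mathbb E[We^{bW}]/\mathbb Ee^{bW}$. This limit tends to $\pm\infty$ as $b\to\pm\infty$. Since $W_N$ is tight at $B=0$, so is $N^{3/4}\widehat B_{\rm ML}$. The ratio of the estimators tends to zero by part (a), because $N^{-3/4}=o((Nd^3)^{-1/2})$. ∎
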